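\documentclass[a4paper,DIV=11,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{textalgorithm}[theorem]{Algorithm}

\begin{document}

\title{Kernel-based computation of low-lying excited states of convex Schrödinger operators in polynomial time}
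\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel-based methods have been proposed for computing spectra of Koopman generators and Schrödinger operators in high dimensions. We prove that such a method avoids the curse of dimensionality for convex confining potentials on $\R^d$, hard walls included. The key is a universal eigenvalue bound: if $\gamma$ is the fundamental gap and $m\ge1$, at most $(Cd)^{8m}$ eigenvalues lie within $m\gamma$ of the ground state energy. Its proof combines the contraction of the drift-diffusion process associated with the ground state and the log-concavity of the heat kernel. We then derive a classical randomized algorithm that, given an evaluation oracle for the potential and a bound $R$ on its length scale, computes all these eigenvalues with their multiplicities to accuracy $\eps\gamma$ at cost $(2d)^{O(m)}\operatorname{poly}(R,1/\eps)$. In particular, for every fixed $N$, the first $N$ Dirichlet eigenvalues of a convex body lying between given concentric balls of radii $1$ and $R$ can be computed to relative accuracy $\eps$ in time polynomial in $d$, $R$, and $1/\eps$.
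\end{abstract}

\section{Introduction}

The low-lying eigenvalues $E_0<E_1\le E_2\le\dots$ of a Schrödinger operator $\cH=-\frac12\Delta+W$ determine the excitation energies of a quantum system and, if $W$ is a hard wall, the frequencies of a drum. Division by the ground state turns $\cH$ into the Koopman generator of a drift-diffusion process, and excitation energies into relaxation rates. Klus, Nüske, and Hamzi \cite{KNH20} proposed computing both kinds of spectra from Gram matrices, whose size is the number of data points, in order to reach dimensions in which grids and explicit dictionaries are unaffordable. They did not bound the required number of points in terms of the dimension $d$. Error bounds for related estimators have since been derived \cite{PB23,KLHDP24}, but they depend on how well the eigenfunctions are represented in the chosen reproducing kernel Hilbert space, which can hide an exponential dependence on $d$. Monte Carlo methods for excited states \cite{CB88,JKLM99} have the same weakness, since the trial space may miss a state. The goal of this paper is a guarantee that is polynomial in $d$ and makes assumptions only on the potential.

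Convex potentials are the natural first class to consider. The volume of a convex body and the integral of a log-concave function can be approximated in randomized polynomial time \cite{DFK91,AK91,LV06}. For the ground state energy of a convex potential, polynomial-time \emph{quantum} algorithms were given, under additional bounds on the potential, by Papageorgiou and Petras \cite{PP14} and by Lee \cite{Lee25}, who also treats the lowest frequency of a convex polytope. Path integrals with convex potentials are log-concave, so the ground state is also within reach of classical sampling. Excited states are different, because they change sign and have no variational characterization by log-concave functions.

The main obstacle is a question of spectral theory. A Gram matrix of polynomial size detects the states that have inverse polynomial weight in a thermal state. If exponentially many eigenvalues were packed just above $E_1$, the first excited state would have exponentially small weight at every temperature. It follows from \cite{BL76,BK20} that $E_1$ has multiplicity at most $d$, but this says nothing about nearby eigenvalues. If $\nabla^2W\ge\omega^2I$, the ground state is strongly log-concave \cite{BL76}. In that case, E.~Milman's comparison theorem \cite{Mil18} bounds the counting function by that of the harmonic oscillator, and a recent theorem of Bizeul \cite{Biz27} shows that polynomials of bounded degree form an adequate dictionary. Both results measure energy in units of a curvature bound. This bound vanishes for $W(x)=|x|$, and the one available for general convex bodies in terms of the diameter \cite{AC11} can be smaller than the gap by a factor of order $d$. We use the gap itself as the unit. The main contributions are:
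\begin{itemize}[wide,itemsep=0.3ex,topsep=0.5ex]
\item For every convex confining potential with gap $\gamma=E_1-E_0$, we show that the ground state carries at least three quarters of the thermal weight at inverse temperature $8\log(C_0d)/\gamma$, where $C_0$ is universal. Hence at most $(C_0d)^{8m}$ eigenvalues lie in $[E_0,E_0+m\gamma]$ for $m\ge1$ (Theorem~\ref{thm:count}). No smoothness, uniform convexity, or locality of interactions is assumed. The harmonic oscillator shows that the factor $8$ cannot be replaced by a number less than $1$.
\item We give a classical randomized algorithm that finds the spectrum in this window, without missing or spurious eigenvalues, together with approximate eigenfunctions. It needs an evaluation oracle and a scale bound $R$, and costs $(2d)^{O(m)}\operatorname{poly}(R,1/\eps)$ for accuracy $\eps\gamma$. A non-convex $R$-Lipschitz perturbation with values in $[0,m\gamma]$ may be added (Theorem~\ref{thm:algorithm}).
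\item For fixed $N$, we obtain an algorithm for the eigenvalues $E_0,\dots,E_N$ of a convex drum that is polynomial in $d$, $R$, and $1/\eps$ (Corollary~\ref{cor:drum}). The exponent of $d$ is $O(N^2)$, so we do not claim a bound that is polynomial in $d$ and $N$ jointly.
\end{itemize}
To our knowledge, neither the counting bound nor a classical polynomial-time algorithm for the fundamental gap was known, even for convex bodies.

Section~\ref{sec:tools} introduces the operators and the results on log-concave measures that we use. The counting theorem is proved in Section~\ref{sec:count}. The algorithm is derived and analyzed in Section~\ref{sec:kernel} and applied in Section~\ref{sec:applications}. Open problems are discussed in Section~\ref{sec:conclusion}, and the proofs of auxiliary lemmas are collected in Appendix~\ref{sec:proofs}.

\section{Schrödinger operators, Koopman generators, and log-concavity}
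\label{sec:tools}

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Further notation is listed in Table~\ref{tab:notation}.

\begin{table}[tb]
\centering
\caption{Frequently used symbols.}
\label{tab:notation}
\begin{tabular}{ll}
\hline
$W$, $U$ & convex potential and bounded perturbation\\
$\cH$, $\cH_U$ & Schrödinger operators with potentials $W$ and $W+U$\\
$E_j$, $E_j^U$ & their eigenvalues, repeated according to multiplicity\\
$\gamma$ & fundamental gap $E_1-E_0$ of $\cH$\\
$g_t$, $Z(t)$ & integral kernel and trace of $e^{-t\cH}$\\
$\cL$, $\mu$, $p_t$ & Koopman generator, invariant measure, transition density\\
$k$, $\phi$ & kernel and feature map\\
$\cC_{00}$, $G_0$ & covariance operator and Gram matrix\\
\hline
\end{tabular}
\end{table}

\subsection{Convex potentials}

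\begin{definition}
A \emph{convex potential} is a lower semicontinuous convex function $W\colon\R^d\to[0,\infty]$ such that $W(x)\to\infty$ as $|x|\to\infty$ and the interior $\Omega$ of $\{W<\infty\}$ is nonempty. It is \emph{regular} if it is finite and smooth with bounded Hessian. It is \emph{$R$-normalized}, for $R\ge1$, if
\[
W(x)\le1\ \text{ for } |x|\le1
\qquad\text{and}\qquad
W(x)\ge |x|/R-1\ \text{ for all } x.
\]
\end{definition}

The operator $\cH$ on $L^2(\Omega)$ is defined by the form $\int\frac12|\nabla\psi|^2+W\psi^2$ on the functions $\psi\in H^1(\R^d)$ for which it is finite. If $W$ is zero on a convex body and infinite outside, then $2\cH$ is the Dirichlet Laplacian. Replacing $W$ by $\ell^2W(\ell\,\cdot)$ multiplies all eigenvalues by $\ell^2$. After such a rescaling and a translation, every convex potential is $R$-normalized for some $R$.

Let $\mathbb{W}^t_{x,y}$ be the conditional Wiener measure on paths from $x$ to $y$ in time $t$, with total mass $(2\pi t)^{-d/2}e^{-|x-y|^2/(2t)}$. The Feynman--Kac formula and the Golden--Thompson--Symanzik inequality \cite{Sim05} read
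\begin{equation}\label{eq:FK}
g_t(x,y)=\int e^{-\int_0^tW(\omega_s)\dd s}\dd\mathbb{W}^t_{x,y}(\omega),
\qquad
Z(t)\le(2\pi t)^{-d/2}\int e^{-tW}\dd x<\infty.
\end{equation}
Thus the spectrum is discrete. Since $g_t>0$ on $\Omega\times\Omega$, the eigenvalue $E_0$ is simple and has a positive normalized eigenfunction $\psi_0=e^{-\eta}$. The next lemma is standard. Its proof in Appendix~\ref{sec:proofs} also justifies \eqref{eq:FK} for potentials that take the value $\infty$.

\begin{lemma}\label{lem:regular}
Let $W$ be a convex potential.
\begin{enumerate}[label=(\roman*),itemsep=0ex,topsep=0.5ex]
\item There are regular convex potentials $W_n$ with $E_j(W_n)\to E_j(W)$ for every $j$. If $W$ is $R$-normalized, they can be chosen such that $W_n(x)\ge|x|/R-2$.
\item If $W$ is regular, then $g_t$ is smooth, positive, and log-concave on $\R^{2d}$, and $A=\nabla^2\eta$ is bounded and positive semidefinite.
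\end{enumerate}
\end{lemma}

\subsection{The associated drift-diffusion process}

Let $W$ be regular and $\mathrm{d}\mu=\psi_0^2\dd x$. As in \cite{KNH20}, the operator $\psi_0^{-1}(\cH-E_0)\psi_0$ on $L^2_\mu$ equals $-\cL$, where $\cL=\frac12\Delta-\nabla\eta\cdot\nabla$ is the Koopman generator of
\begin{equation}\label{eq:SDE}
\mathrm{d}X_t=-\nabla\eta(X_t)\dd t+\mathrm{d}B_t.
\end{equation}
The transition density with respect to $\mu$ is the symmetric function
\begin{equation}\label{eq:p}
p_t(x,y)=\frac{e^{tE_0}g_t(x,y)}{\psi_0(x)\psi_0(y)},
\qquad\text{and}\qquad
\iint p_t^2\dd\mu\dd\mu=e^{2tE_0}Z(2t).
\end{equation}
The spectral gap of $-\cL$ is $\gamma$, so that $1/(2\gamma)$ is the best constant in
\begin{equation}\label{eq:poincare}
\Var_\mu f\le\frac1{2\gamma}\int|\nabla f|^2\dd\mu.
\end{equation}

\subsection{Log-concave measures}

For a probability measure $\nu$ on $\R^r$ with a log-concave density, let $D(\nu)$ be the supremum of $\int|f-\int f\dd\nu|\dd\nu$ over all $1$-Lipschitz functions $f$. Clearly, $D(\nu)\le2\int|z-z_0|\dd\nu(z)$ for every $z_0$.

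\begin{theorem}[{E.~Milman \cite[Theorem 1.5]{Mil09}}]\label{thm:milman}
For every such $\nu$ and every locally Lipschitz $f\in L^1_\nu$,
\[
\int\Big|f-\int f\dd\nu\Big|\dd\nu\le CD(\nu)\int|\nabla f|\dd\nu
\qquad\text{and}\qquad
\Var_\nu f\le CD(\nu)^2\int|\nabla f|^2\dd\nu.
\]
\end{theorem}

By Borell's lemma \cite{Bor74}, if a ball of radius $\varrho$ has $\nu$-measure at least $2/3$, then the complement of the concentric ball of radius $s\varrho$ has measure at most $2^{-s/2}$ for $s\ge1$. In that case,
\begin{equation}\label{eq:borell}
D(\nu)\le C\varrho.
\end{equation}

Part (i) of the next lemma is due to Liu \cite{Liu14} for compact weighted manifolds with nonnegative curvature. A proof in our setting is given in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:apriori}
Let $W$ be a convex potential.
\begin{enumerate}[label=(\roman*),itemsep=0ex,topsep=0.5ex]
\item $E_N-E_0\le CN^2\gamma$ for all $N\ge1$.
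\item If $W$ is $R$-normalized, then $c\,d^{-4}R^{-2}\le\gamma\le E_1\le6d^2$.
\end{enumerate}
\end{lemma}

The \emph{cost} of an algorithm is the number of oracle evaluations and elementary operations on real numbers. We use log-concave sampling and integration in the following form.

\begin{theorem}[\cite{DFK91,AK91,LV06}]\label{thm:DFK}
Let $S\colon\R^r\to[0,\infty]$ be convex and given by an evaluation oracle. Suppose that $S\le L$ on the unit ball and $S(z)\ge|z|/L-L$ for a known $L\ge1$, and let $\xi\in(0,1)$. At a cost polynomial in $r$, $L$, and $1/\xi$, a randomized algorithm can
\begin{enumerate}[label=(\roman*),itemsep=0ex,topsep=0.5ex]
\item generate a point of polynomially bounded norm whose law is within total variation distance $\xi$ of the density proportional to $e^{-S}$, and
\item estimate $\int e^{-S}\dd z$ to relative accuracy $\xi$ with probability at least $1-\xi$.
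\end{enumerate}
\end{theorem}

Appendix~\ref{sec:proofs} recalls how this form follows from the theorem for convex bodies.

\section{The number of low-lying states}
\label{sec:count}

\begin{theorem}\label{thm:count}
There is a universal constant $C_0\ge2$ such that every convex potential on $\R^d$ satisfies
\begin{equation}\label{eq:trace}
\sum_{j\ge0}e^{-t(E_j-E_0)}\le\frac43
\qquad\text{for all}\quad
t\ge t_*:=\frac{8\log(C_0d)}{\gamma}.
\end{equation}
Consequently, $\#\{j: E_j\le E_0+m\gamma\}\le(C_0d)^{8m}$ for all $m\ge1$.
\end{theorem}

\begin{remark}\label{rem:sharp}
For $W(x)=|x|^2/2$, we have $\gamma=1$ and the sum equals $(1-e^{-t})^{-d}$, so that \eqref{eq:trace} requires $t\ge\log d$. For integer $m$, the window contains $\binom{d+m}{m}\ge(d/m)^m$ eigenvalues.
\end{remark}

By \eqref{eq:p}, the theorem says that $p_t$ is close to $1$ in $L^2$ once $t$ is of order $\log(2d)/\gamma$. The proof uses both sides of the duality. We first use the process \eqref{eq:SDE} to obtain closeness in $L^1$. This leaves open the possibility that $p_t$ is huge on a set of tiny measure, which we then exclude using the log-concavity of the Schrödinger heat kernel. The potential is assumed to be regular until the last step.

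\subsection{Contraction of the stochastic flow}

The Hessian $A$ may be arbitrarily small at individual points. The next lemma shows that it nevertheless damps every vector field at a rate comparable to $\gamma$. It is a weighted analogue, up to a factor of two, of the comparison between functions and one-forms on convex domains in \cite{GS04}. The idea of testing against linear functions is taken from \cite{BK20}.

\begin{lemma}\label{lem:fields}
Every vector field $v$ with components in $H^1_\mu$ satisfies
\[
\mathcal Q(v):=\int\Big(\frac12|\nabla v|^2+v^\top Av\Big)\dd\mu\ge\frac\gamma2\int|v|^2\dd\mu.
\]
\end{lemma}

\begin{proof}
Since $A$ is bounded, we may assume by density that $v$ is smooth and compactly supported. Let $\nabla^*v=-\nabla\cdot v+2\nabla\eta\cdot v$ be the adjoint of the gradient in $L^2_\mu$. From $\partial_j\nabla^*v=\nabla^*\partial_jv+2(Av)_j$ and two integrations by parts,
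\[
\int(\nabla^*v)^2\dd\mu=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+2v^\top Av\Big)\dd\mu\le2\mathcal Q(v).
\]
Let $\bar v$ and $\bar x$ be the means of $v$ and $x$ under $\mu$. For a unit vector $e$, \eqref{eq:poincare} gives
\[
(e\cdot\bar v)^2=\Big(\int e\cdot(x-\bar x)\,\nabla^*v\dd\mu\Big)^2\le\frac1{2\gamma}\cdot2\mathcal Q(v).
\]
Thus $|\bar v|^2\le\mathcal Q(v)/\gamma$. Applying \eqref{eq:poincare} to the components of $v$ and using $A\ge0$, we also have $\int|v-\bar v|^2\dd\mu\le\mathcal Q(v)/\gamma$. The sum of these two inequalities is the claim.
\end{proof}

Let $J_t$ be the Jacobian of the solution $X_t$ of \eqref{eq:SDE} with respect to its initial value $x$. It solves $\dot J_t=-A(X_t)J_t$ with $J_0=I$.

\begin{lemma}\label{lem:flow}
For all $t\ge0$, we have $\int\E_x|J_t|^2\dd\mu(x)\le d\,e^{-\gamma t/2}$.
\end{lemma}

\begin{proof}
For matrix fields $w\in L^2_\mu(\R^d;\R^{d\times d})$, define
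\[
(\mathcal S_tw)(x)=\E_x\big[J_t^\top w(X_t)J_t\big]
\qquad\text{and}\qquad
\mathcal Bw=Aw+wA.
\]
The matrices $J_{s,t}=J_tJ_s^{-1}$ satisfy $\partial_sJ_{s,t}=J_{s,t}A(X_s)$. Integrating the $s$-derivative of $J_{s,t}^\top w(X_t)J_{s,t}$ over $[0,t]$ and using the Markov property, we find
\[
\mathcal S_tw=e^{t\cL}w-\int_0^te^{s\cL}\,\mathcal B\,\mathcal S_{t-s}w\dd s.
\]
Since $\mathcal B$ is bounded and self-adjoint, this is Duhamel's formula for $\mathcal S_t=e^{t(\cL-\mathcal B)}$. The quadratic form of $-\cL+\mathcal B$ is the sum of $\mathcal Q$ over the columns of $w$, plus the nonnegative term $\int\tr(wAw^\top)\dd\mu$. By Lemma~\ref{lem:fields}, $\norm{\mathcal S_t}\le e^{-\gamma t/2}$. The integral in question is $\langle\mathcal S_tI,I\rangle_\mu$, and $\langle I,I\rangle_\mu=d$.
\end{proof}

\begin{lemma}\label{lem:L1}
For all $t>0$,
\[
\iint|\nabla_xp_t(x,y)|\dd\mu(x)\dd\mu(y)\le\Big(\frac{d\gamma/2}{e^{\gamma t/2}-1}\Big)^{1/2}.
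\]
\end{lemma}

\begin{proof}
The drift in \eqref{eq:SDE} is smooth with bounded derivative. The Bismut--Elworthy--Li formula \cite{EL94} states that, for $f\in C_c^\infty(\R^d)$ and a continuous weight $\alpha$ with $\int_0^t\alpha(s)\dd s=1$,
\[
\int\nabla_xp_t(x,y)f(y)\dd\mu(y)=\E_x[f(X_t)Y],
\qquad
Y=\int_0^t\alpha(s)J_s^\top\dd B_s.
\]
Apply this to the components of a vector-valued $f$ with $|f|\le1$ and take the supremum over $f$. The result is $\int|\nabla_xp_t(x,y)|\dd\mu(y)\le\E_x|Y|$. By the Itô isometry and Lemma~\ref{lem:flow},
\[
\Big(\int\E_x|Y|\dd\mu(x)\Big)^2\le d\int_0^t\alpha(s)^2e^{-\gamma s/2}\dd s.
\]
Choosing $\alpha(s)$ proportional to $e^{\gamma s/2}$ gives the claim.
\end{proof}

\subsection{From contraction to the trace}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $W$ be regular. The function $s\mapsto e^{sE_0}Z(s)$ decreases continuously from $\infty$ to $1$, so we can choose $t$ with $e^{2tE_0}Z(2t)=4/3$. We have to show that $2t\le t_*$.

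Write $p=p_t$ and $\mu_2=\mu\otimes\mu$. By \eqref{eq:p},
\[
\mathrm{d}\pi=\tfrac34\,p^2\dd\mu_2
\]
is a probability measure on $\R^{2d}$. Its Lebesgue density is proportional to $g_t^2$. Hence both $\pi$ and $\mu_2$ are log-concave by Lemma~\ref{lem:regular}.

We first bound their widths. Let $\bar z=(\bar x,\bar x)$, where $\bar x$ is the mean of $\mu$. Both $\mu_2$ and $p\,\mu_2$ are probability measures with marginals $\mu$. By \eqref{eq:poincare}, the mean of $|z-\bar z|^2$ under either of them is at most $d/\gamma$. Let $K$ be the ball of radius $5\sqrt{d/\gamma}$ around $\bar z$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\pi(K)\ge\frac34\Big(\int_Kp\dd\mu_2\Big)^2\ge\frac34\Big(\frac{24}{25}\Big)^2>\frac23.
\]
In view of \eqref{eq:borell}, both $D(\mu_2)$ and $D(\pi)$ are at most $C\sqrt{d/\gamma}$.

We now apply the first inequality of Theorem~\ref{thm:milman} to the function $p$ under $\mu_2$ and to the function $1/p$ under $\pi$. Their means are $1$ and $3/4$. In the second case the weight $p^2$ cancels:
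\[
\int|\nabla(1/p)|\dd\pi=\frac34\int|\nabla p|\dd\mu_2.
\]
Adding the two resulting inequalities, the second multiplied by $4/3$, we obtain
\begin{equation}\label{eq:key}
\int\Big(|p-1|+p\,\big|1-\tfrac34p\big|\Big)\dd\mu_2\le C\sqrt{d/\gamma}\int|\nabla p|\dd\mu_2.
\end{equation}

The integrand on the left is at least $1/4$ everywhere. Indeed, it equals $1-\frac34p^2$ for $0\le p\le1$, it equals the increasing function $2p-\frac34p^2-1$ for $1\le p\le\frac43$, and it is at least $p-1$ for $p\ge\frac43$. On the right, we use Lemma~\ref{lem:L1} and the symmetry of $p$. This yields
\[
\frac14\le\frac{Cd}{(e^{\gamma t/2}-1)^{1/2}}.
\]
Thus $e^{\gamma t/2}\le(C_0d)^2$ for a universal $C_0\ge2$, which means $2t\le t_*$.

For a general convex potential, \eqref{eq:trace} follows from Lemma~\ref{lem:regular}(i) and Fatou's lemma. Finally, every $j\ge1$ with $E_j\le E_0+m\gamma$ contributes at least $(C_0d)^{-8m}$ to the sum at $t=t_*$. There are therefore at most $\frac13(C_0d)^{8m}$ such indices, and the counting bound follows.
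\end{proof}

\begin{remark}
Convexity of $W$ cannot be weakened to log-concavity of the ground state. For $\eta(x)=\sqrt{1+x^2}+\text{const}$ on $\R$, the three lemmas above remain valid. However, the corresponding potential $\frac12(\eta'^2-\eta'')$ tends to $\frac12$, so that the essential spectrum is $[\frac12,\infty)$ and the trace is infinite for all $t$.
\end{remark}

\section{Kernel-based representation of the heat operator}
\label{sec:kernel}

At time $t_*$, every state in the window has inverse polynomial weight in $e^{-t\cH}/Z(t)$ when $m$ is fixed. We now realize this operator, approximately, as the covariance operator of a kernel that can be evaluated in polynomial time. Diagonalizing a sampled matrix of path integrals is the idea behind the Monte Carlo Hamiltonian \cite{JKLM99}, and our choice of data points is the length-squared sampling of \cite{FKV04}.

Throughout this section, $W$ is an $R$-normalized convex potential and $U\ge0$ is bounded and $R$-Lipschitz. Both are given by evaluation oracles. The case $U=0$ is the main one. The symbols $E_0$, $\gamma$, and $Z$ always refer to the unperturbed operator $\cH$.

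\subsection{Discretization of the path integral}

Fix $t>0$ and $n\ge2$, and let $h=t/(2n)$. For vertices $z=(z_0,\dots,z_n)$, let $\bar z\colon[0,t/2]\to\R^d$ be the polygon with $\bar z(ih)=z_i$, and define the convex function
\[
S_n(z)=\sum_{i=0}^{n-1}\Big[\frac{|z_{i+1}-z_i|^2}{2h}+\frac h2\big(W(z_i)+W(z_{i+1})\big)\Big].
\]
Let $T$ be the integral operator with the symmetric kernel
\begin{equation}\label{eq:T}
T(z_0,z_n)=(2\pi h)^{-nd/2}\int\exp\Big(-S_n(z)-\int_0^{t/2}U(\bar z(s))\dd s\Big)\dd z_1\cdots\mathrm{d}z_{n-1}.
\end{equation}

\begin{lemma}\label{lem:discretization}
Let $\xi\in(0,1)$. If $n$ exceeds a fixed polynomial in $d$, $R$, $t$, $1/t$, and $1/\xi$, then
\[
\norm{T-e^{-t\cH_U/2}}_{HS}\le\xi\,Z(t)^{1/2}.
\]
\end{lemma}

The proof, given in Appendix~\ref{sec:proofs}, compares both kernels with that of a slightly dilated potential and needs no smoothness of $W$. Since $\norm{e^{-t\cH_U/2}}_{HS}^2\le Z(t)$, the lemma implies the trace norm bound
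\begin{equation}\label{eq:tracenorm}
\norm{T^2-e^{-t\cH_U}}_1\le3\xi Z(t).
\end{equation}

\subsection{Empirical estimates}

\begin{definition}
Let $\tau=\tr T^2$. The sampling density and, where it is positive, the feature map with values in $L^2(\R^d)$ and the kernel are
\[
\rho(x)=\frac{T^2(x,x)}{\tau},\qquad
\phi(x)=\frac{T(x,\cdot)}{\norm{T(x,\cdot)}_{L^2}},\qquad
k(x,x')=\frac{T^2(x,x')}{\sqrt{T^2(x,x)\,T^2(x',x')}}.
\]
Here $T^2(x,x')$ is the integral kernel of the operator $T^2$.
\end{definition}

We have $k(x,x')=\langle\phi(x),\phi(x')\rangle$, and the covariance operator is
\begin{equation}\label{eq:cov}
\cC_{00}=\int\phi(x)\otimes\phi(x)\,\rho(x)\dd x=\frac{T^2}{\tau}.
\end{equation}
Given independent samples $x_1,\dots,x_M$ from $\rho$, let $\Phi=[\phi(x_1),\dots,\phi(x_M)]$. The empirical covariance operator $\widehat{\cC}_{00}=\frac1M\Phi\Phi^\top$ has the same nonzero eigenvalues as $\frac1MG_0$, where $[G_0]_{ij}=k(x_i,x_j)$.

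Let $\widehat\tau$ be an estimate of $\tau$ and $\widehat G_0$ a symmetric estimate of $G_0$. Let $\widehat\sigma_0\ge\widehat\sigma_1\ge\dots$ be the positive parts of the eigenvalues of $\frac{\widehat\tau}M\widehat G_0$, with $\widehat\sigma_j=0$ for $j\ge M$. If $u_j$ are corresponding orthonormal eigenvectors, we set
\begin{equation}\label{eq:output}
\widehat E_j=-\frac1t\log\widehat\sigma_j\in(-\infty,\infty]
\qquad\text{and}\qquad
\widehat\psi_j=M^{-1/2}\,\Phi u_j.
\end{equation}
The function $\widehat\psi_j$ is represented by the data points and the vector $u_j$.

\begin{proposition}\label{prop:gram}
Let $t>0$, $\zeta,\delta\in(0,1)$, and $\kappa\ge e^{t\sup U}$ be given. The above estimates can be computed at a cost polynomial in $d$, $R$, $t$, $1/t$, $\kappa$, $1/\zeta$, and $1/\delta$ in such a way that, with probability at least $1-\delta$,
\[
|\widehat\tau-\tr e^{-t\cH_U}|\le\zeta Z(t),
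\qquad
|\widehat\sigma_j-e^{-tE_j^U}|\le\zeta Z(t)\quad\text{for all } j\ge0,
\]
and, for all $j$ with $\widehat\sigma_j>0$,
\[
\norm{(e^{-t\cH_U}-\widehat\sigma_j)\widehat\psi_j}\le\zeta Z(t),
\qquad
\big|\norm{\widehat\psi_j}^2-\widehat\sigma_j/\widehat\tau\big|\le\zeta.
\]
\end{proposition}

\begin{proof}
Let $\xi=\zeta/10$ and $M=\lceil2/(\delta\xi^2)\rceil$, and choose $n$ as in Lemma~\ref{lem:discretization}.

\emph{Cost.} Suppose first that $U=0$. Up to an explicit factor, $\tau$ is the integral of $e^{-S_{2n}}$ over closed polygons with $2n$ vertices, and $\rho$ is the law of one vertex. The action is convex and nonnegative. It is at most $2/h+t$ on the unit ball of $\R^{2nd}$ and at least $h|z|/R-t$ everywhere. Theorem~\ref{thm:DFK} thus provides $\widehat\tau$ and samples of polynomially bounded norm.

Similarly, $T^2(x_i,x_j)$ is an integral over polygons with fixed endpoints. The endpoint factors $e^{-hW(x_i)/2}$ cancel in $k$, and the remaining action satisfies the hypotheses of Theorem~\ref{thm:DFK} with a polynomial $L$. Since $0\le k\le1$, relative accuracy for these integrals gives absolute accuracy for $G_0$.

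For general $U$, the integrands have an additional factor $e^{-\int U(\bar z)}\in[1/\kappa,1]$. The sampled polygons have polynomial length and $U$ is Lipschitz, so this factor can be evaluated to any inverse polynomial accuracy by quadrature. We account for it by rejection when sampling and by a Monte Carlo average when integrating. The overhead is polynomial in $\kappa$ and the other parameters.

Altogether, at polynomial cost and outside an event of probability $\delta/2$, the samples coincide with exact independent samples under a suitable coupling, $|\widehat\tau-\tau|\le\xi\tau$, and all entries of $\widehat G_0-G_0$ are at most $\xi$ in absolute value.

\emph{Accuracy.} Since $\norm{\phi(x)}=1$, exact samples satisfy $\E\norm{\widehat{\cC}_{00}-\cC_{00}}_{HS}^2\le1/M$. Hence $\norm{\widehat{\cC}_{00}-\cC_{00}}\le\xi$ with probability at least $1-\delta/2$. By \eqref{eq:tracenorm}, we have $\tau\le2Z(t)$ and $\widehat\tau\le3Z(t)$, and the bound on $\widehat\tau$ holds. From \eqref{eq:tracenorm}, \eqref{eq:cov}, and $\norm{\widehat{\cC}_{00}}\le1$, we obtain in operator norm
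\[
\norm{\widehat\tau\,\widehat{\cC}_{00}-e^{-t\cH_U}}\le7\xi Z(t),
\qquad
\frac{\widehat\tau}M\norm{\widehat G_0-G_0}\le3\xi Z(t).
\]
The eigenvalue bound follows from Weyl's inequality. The last two claims follow from $\norm{M^{-1/2}\Phi}\le1$ and the identities
\[
(\widehat\tau\,\widehat{\cC}_{00}-\widehat\sigma_j)\widehat\psi_j=M^{-1/2}\Phi\,\frac{\widehat\tau}M(G_0-\widehat G_0)u_j,
\qquad
\norm{\widehat\psi_j}^2=\frac1Mu_j^\top G_0u_j.\qedhere
\]
\end{proof}

\subsection{Numerical algorithm}

The time $t$ plays the role of a bandwidth. If it is too small, the weight is spread over too many states, and if it is too large, the excited states disappear. Although $\gamma$ is unknown, a suitable value can be read off from the largest eigenvalue of the Gram matrix.

\begin{textalgorithm}\label{alg}
The input consists of $d$, $R$, $m\ge1$, $\eps\in(0,1)$, and the oracles.
\begin{enumerate}[itemsep=0ex,topsep=0.5ex]
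\item For $t=2^i/(6d^2)$, $i=0,1,2,\dots$, compute the estimates of Proposition~\ref{prop:gram} for the potential $W$ alone, with $\zeta=1/100$. Stop at the first $t$ for which $\widehat\sigma_0\ge0.7\,\widehat\tau$.
\item For this $t$, compute the estimates for $W+U$, with $\kappa=(C_0d)^{16m}$ and $\zeta=\eps^2/(12\kappa^2)$.
\item Return $\widehat E_j$ and $\widehat\psi_j$ as in \eqref{eq:output}.
\end{enumerate}
\end{textalgorithm}

Lemma~\ref{lem:apriori}(ii) gives the a priori bound $2t_*\le Cd^4R^2\log(C_0d)$. The algorithm is aborted if $t$ exceeds this bound, so there are $O(\log(2dR))$ calls to Proposition~\ref{prop:gram}. We choose $\delta$ such that their failure probabilities add up to at most $1/10$.

\subsection{Analysis}

\begin{theorem}\label{thm:algorithm}
Let $W$ be an $R$-normalized convex potential on $\R^d$, let $m\ge1$ and $\eps\in(0,1)$, and let $U$ be $R$-Lipschitz with $0\le U\le m\gamma$. Set $E_*=E_0+m\gamma$. Algorithm~\ref{alg} has cost at most $(2d)^{Cm}(R/\eps)^C$, and the following holds with probability at least $9/10$.
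\begin{enumerate}[label=(\roman*),itemsep=0.3ex,topsep=0.5ex]
\item For all $j\ge0$,
\[
\big|\min(\widehat E_j,E_*)-\min(E_j^U,E_*)\big|\le\eps\gamma.
\]
\item If $\widehat E_j\le E_*$, then $\widehat\psi_j/\norm{\widehat\psi_j}$ is within $L^2$ distance $\eps$ of the span of the eigenfunctions of $\cH_U$ whose eigenvalues differ from $\widehat E_j$ by less than $\eps\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost bound follows from Proposition~\ref{prop:gram} and the a priori bounds on $t$. Assume that all calls succeed.

In step 1, let $w(t)=e^{-tE_0}/Z(t)$. If $t\ge t_*$, then $w(t)\ge3/4$ by Theorem~\ref{thm:count}, so that $\widehat\sigma_0/\widehat\tau\ge0.74/1.01>0.7$. The initial time is at most $1/\gamma\le t_*$. The loop therefore stops with $t\le2t_*$. When it stops, $w(t)\ge0.7\cdot0.99-0.01>2/3$, which forces $e^{-t\gamma}\le1/2$. With $\sigma_*=e^{-tE_*}$, we have shown that
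\begin{equation}\label{eq:choice}
t\gamma\ge\log2,\qquad e^{tm\gamma}\le\kappa,\qquad \sigma_*\ge\frac{2Z(t)}{3\kappa}.
\end{equation}
In particular, Proposition~\ref{prop:gram} applies in step 2.

The function $\sigma\mapsto\log\max(\sigma,\sigma_*)$ is $\sigma_*^{-1}$-Lipschitz. The left-hand side of (i) is thus at most
\[
\frac{\zeta Z(t)}{t\sigma_*}\le\frac{3\kappa\zeta}{2\log2}\,\gamma\le\eps\gamma.
\]

For (ii), suppose that $\widehat\sigma_j\ge\sigma_*$. Since $\widehat\tau\le(1+\zeta)Z(t)\le2Z(t)$, we have $\norm{\widehat\psi_j}^2\ge\frac1{3\kappa}-\zeta\ge\frac1{4\kappa}$. If $|E-\widehat E_j|\ge\eps\gamma$, then \eqref{eq:choice} gives
\[
|e^{-tE}-\widehat\sigma_j|\ge(1-2^{-\eps})\,\widehat\sigma_j\ge\eps\sigma_*/2.
\]
By the residual bound in Proposition~\ref{prop:gram}, the component of $\widehat\psi_j/\norm{\widehat\psi_j}$ belonging to such energies has norm at most
\[
\frac{2\sqrt\kappa\,\zeta Z(t)}{\eps\sigma_*/2}\le\frac{6\kappa^{3/2}\zeta}{\eps}\le\eps.\qedhere
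\]
\end{proof}

Part (i) matches the two spectra index by index. Up to the tolerance $\eps\gamma$, no eigenvalue in the window is missed, none is spurious, and multiplicities are correct.

\begin{corollary}\label{cor:fixed}
For an $R$-normalized convex potential given by an evaluation oracle and $N\ge1$, the eigenvalues $E_0,\dots,E_N$ can be computed to accuracy $\eps\gamma$, with probability at least $9/10$, at cost $(2d)^{CN^2}(R/\eps)^C$.
\end{corollary}

\begin{proof}
Take $U=0$ and $m=CN^2+1$. By Lemma~\ref{lem:apriori}(i), $E_N\le E_*-\gamma$, so the truncations in Theorem~\ref{thm:algorithm}(i) are inactive for $j\le N$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Convex drums}

\begin{corollary}\label{cor:drum}
Let $K\subset\R^d$ be a convex body, given by a membership oracle, that contains the unit ball and is contained in the concentric ball of radius $R$. For $N\ge1$, the Dirichlet eigenvalues $\Lambda_0,\dots,\Lambda_N$ of $K$ and the differences $\Lambda_1-\Lambda_0,\dots,\Lambda_N-\Lambda_0$ can be computed to relative accuracy $\eps$, with probability at least $9/10$, at cost $(2d)^{CN^2}(R/\eps)^C$.
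\end{corollary}

\begin{proof}
The potential that is zero on $K$ and infinite outside is $R$-normalized, and $\Lambda_j=2E_j$. Since $K$ lies in a slab of width $2R$, we have $E_0\ge\pi^2/(8R^2)$. Lemma~\ref{lem:apriori}(ii) then gives $\gamma\le5d^2R^2E_0$. Apply Corollary~\ref{cor:fixed} with $\eps/(5d^2R^2)$ in place of $\eps$.
\end{proof}

\begin{remark}
As for the volume, randomness is indispensable. Suppose a deterministic algorithm makes $q$ queries when $K$ is the ball of radius $\sqrt d$. It receives the same answers for the convex hull of the accepted points and the points $\pm\sqrt d\,e_i$, and this hull contains the unit ball. By Elekes' inequality \cite{Ele86}, it fills at most a fraction $(q+2d)2^{-d}$ of the volume of $K$. If $q+2d\le2^{d/2}$, the Faber--Krahn inequality shows that the two lowest eigenvalues $\Lambda_0$ differ by a factor of at least two.
\end{remark}

\subsection{Quantum mechanics}

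\begin{example}
Consider $d$ coupled quartic oscillators,
\[
W(x)=\sum_ix_i^4+\sum_{i<j}a_{ij}(x_i-x_j)^2,\qquad 0\le a_{ij}\le1.
\]
The interaction graph is arbitrary, and the potential is not uniformly convex. After rescaling with $\ell=(2d)^{-1/4}$, it is $2d$-normalized. By Corollary~\ref{cor:fixed}, the mass gap $E_1-E_0$ and any fixed number of further excitation energies can be computed to relative accuracy $\eps$ in time polynomial in $d$ and $1/\eps$. \hfill$\triangle$
\end{example}

The eigenvalues considered here are those on the full space $L^2(\Omega)$, that is, for distinguishable particles. Antisymmetric states are found only if they lie in the window, so the results do not address the fermionic sign problem.

\subsection{Molecular dynamics}

For a smooth confining potential $V$, the negative Koopman generator of $\mathrm{d}X_t=-\nabla V(X_t)\dd t+\mathrm{d}B_t$ is unitarily equivalent to the Schrödinger operator with potential $\frac12(|\nabla V|^2-\Delta V)$, see \cite{KNH20}. Suppose that this potential is given, up to an additive constant, as a sum $W+U$ satisfying the hypotheses of Theorem~\ref{thm:algorithm}. Then Algorithm~\ref{alg} computes the relaxation rates $E_j^U-E_0^U$ for all $E_j^U\le E_*-\gamma$ with error at most $2\eps\gamma$. The term $U$ may create several wells. The accuracy is measured in units of the gap of the convex part, so rates much smaller than $\eps\gamma$ are detected as small but are not resolved.

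\section{Conclusion}
\label{sec:conclusion}

We used the correspondence between Schrödinger operators and Koopman generators to show that a convex potential has only polynomially many states within a fixed number of gaps of its ground state. The drift-diffusion process provides contraction at the rate of the gap, and the Schrödinger heat kernel provides the log-concavity that turns this contraction into a trace bound. As a result, a Gram matrix of polynomial size captures the spectrum in such a window, and it can be assembled in polynomial time. The exponents were not optimized, and the algorithm is not meant as a practical implementation.

The main open problem is the dependence on the index $N$. A cost polynomial in $d$ and $N$ jointly would follow from Proposition~\ref{prop:gram} if, for every convex potential, the $N$th state had thermal weight at least $(2dN)^{-C}$ at some temperature. It would also be interesting to determine whether the factor $8$ in Theorem~\ref{thm:count} can be replaced by $1+o(1)$ as $d\to\infty$, and whether a similar counting bound holds for Neumann eigenvalues of convex bodies, for which the log-concavity argument is not available.

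\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) The Moreau envelopes $\widetilde W_n(x)=\inf_y[W(y)+\frac n2|x-y|^2]$ are convex potentials with $n$-Lipschitz gradients, and they increase pointwise to $W$. By the monotone convergence theorem for forms \cite{Sim78}, their heat operators converge strongly to $e^{-t\cH}$, extended by zero outside $\Omega$. Their Feynman--Kac kernels are square integrable and decrease to the expression in \eqref{eq:FK}. This proves \eqref{eq:FK} for $W$, and the same argument gives the Feynman--Kac formula for $W+U$. It also shows that the convergence holds in Hilbert--Schmidt norm, so that all eigenvalues converge.

Convolving $\widetilde W_n$ with a symmetric mollifier supported in the ball of radius $1/n$ gives a regular convex potential $W_n$ with $0\le W_n-\widetilde W_n\le1/n$. If $W(x)\ge|x|/R-1$, then $\widetilde W_n(x)\ge|x|/R-1-1/(2nR^2)$.

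(ii) Smoothness and positivity are standard. The log-concavity of $g_t$ and $\psi_0$ is due to Brascamp and Lieb \cite[Section 6]{BL76}. It follows from the Trotter formula and the log-concavity of marginals. Hence $A\ge0$.

Suppose that $\nabla^2W\le aI$. For a fixed point $y$ and a fixed path $b$, the function
\[
x\mapsto\frac{1+a}2|x|^2-\frac12|x-y|^2-\int_0^1W\big((1-s)x+sy+b_s\big)\dd s
\]
is convex. By \eqref{eq:FK} and $\psi_0=e^{E_0}\int g_1(\cdot,y)\psi_0(y)\dd y$, the function $e^{(1+a)|x|^2/2}\psi_0(x)$ is a mixture of log-convex functions. It is therefore log-convex by Hölder's inequality, which means $A\le(1+a)I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
(i) By Lemma~\ref{lem:regular}, we may assume that $W$ is regular. Let $D=D(\mu)$. Theorem~\ref{thm:milman} gives $\gamma\ge c/D^2$. Choose a $1$-Lipschitz function $f$ with mean zero and $\int|f|\dd\mu\ge D/2$. Its positive and negative parts both have mean at least $D/4$, while $\int f^2\dd\mu\le CD^2$. By the Cauchy--Schwarz inequality, the sets $\{f>D/8\}$ and $\{f<-D/8\}$ both have measure at least $c$.

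Let $I\subset[-D/8,D/8]$ be an open interval. Applying the first inequality of Theorem~\ref{thm:milman} to the truncation of $f$ to $I$, we obtain
\begin{equation}\label{eq:slab}
\mu(f\in I)\ge c\,|I|/D.
\end{equation}
Divide $[-D/8,D/8]$ into $2N+2$ intervals of length $\ell=D/(8N+8)$. At least $N+1$ of them satisfy $\mu(f\in I)\le1/(N+1)$. For each of these, let $f_I=\operatorname{dist}(f,\R\setminus I)$. Then $\int|\nabla f_I|^2\dd\mu\le1/(N+1)$, and \eqref{eq:slab} for the middle half of $I$ gives $\int f_I^2\dd\mu\ge c\,\ell^2/(N+1)$. These $N+1$ functions are nonzero on disjoint sets, so the min-max principle yields $E_N-E_0\le C/\ell^2\le CN^2\gamma$.

(ii) The unit ball contains a cube of side $2/\sqrt d$. Using its first two Dirichlet eigenfunctions as trial functions, we find $E_1\le1+\pi^2d(d+3)/8\le6d^2$. Also $\gamma\le E_1$, since $W\ge0$. For the approximations $W_n$ of Lemma~\ref{lem:regular}, with invariant measures $\mu_n$ and $n$ large,
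\[
\int|x|\dd\mu_n\le R\Big(2+\int W_n\dd\mu_n\Big)\le R\big(2+E_0(W_n)\big)\le9d^2R.
\]
Thus $D(\mu_n)\le18d^2R$. The lower bound on $\gamma$ follows from Theorem~\ref{thm:milman} as $n\to\infty$.
\end{proof}

\begin{proof}[Derivation of Theorem~\ref{thm:DFK}]
For an integer $l\ge2L$, consider the convex set
\[
\{(z,y)\in\R^r\times\R^l:|y|+S(z)/l\le1\}.
\]
It has a membership oracle, contains the ball of radius $1/2$, and lies in the ball of radius $1+L(l+L)$. Its section at $z$ has volume $(1-S(z)/l)_+^l$ times that of the unit ball in $\R^l$, and
\[
0\le e^{-S}-(1-S/l)_+^l\le S^2e^{-S}/l.
\]
The hypotheses bound $\log(\int e^{-S/2}/\int e^{-S})$ by a polynomial in $r$ and $L$. Hence the mean of $S^2$ under the density proportional to $e^{-S}$ is polynomially bounded too. For a polynomially large $l$, both tasks thus reduce to almost uniform sampling and volume approximation for this set \cite{DFK91}.
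\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discretization}]
Write $s=t/2$, $Z=Z(t)$, and $\beta=\xi^2/36$. All norms are Hilbert--Schmidt norms. Under $\mathbb W^s_{x,y}$, a path splits as $\omega=\bar z+b$. Here $z_i=\omega(ih)$, and $b$ consists of $n$ independent Brownian bridges of duration $h$ that are independent of $z$. For $\theta\in(0,1/4]$, the event $\mathcal G=\{\sup|b|\le\theta\}$ has a probability $q$ with
\begin{equation}\label{eq:bridge}
1-q\le2nd\exp\Big(-\frac{2\theta^2}{dh}\Big).
\end{equation}

\emph{Step 1: a common upper bound.} Consider the path weights
\[
F=e^{-\int_0^sW(\omega)},\qquad
F_n=e^{-\frac h2\sum_{i=0}^{n-1}(W(z_i)+W(z_{i+1}))},\qquad
F'=e^{\theta s-\int_0^sW((1-\theta)\omega)}.
\]
Denote their integrals with respect to $\mathbb W^s_{x,y}$ by $g_s(x,y)$, $T_0(x,y)$, and $g'(x,y)$. Thus $T_0$ is the kernel \eqref{eq:T} for $U=0$. If $|v|\le\theta$, then convexity and the normalization give
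\[
W\big((1-\theta)(y+v)\big)\le(1-\theta)W(y)+\theta\,W\Big(\frac{1-\theta}\theta v\Big)\le W(y)+\theta.
\]
Taking $v=0$ shows that $F\le F'$. The trapezoidal rule overestimates $\int W(\bar z)$ by convexity, so we also have $F_n1_{\mathcal G}\le F'$. Therefore,
\begin{equation}\label{eq:domination}
0\le g_s\le g'\qquad\text{and}\qquad 0\le qT_0\le g'.
\end{equation}

\emph{Step 2: comparison of the norms.} We have $\norm{g_s}^2=Z$. This number and $\norm{T_0}^2$ are the integrals of $e^{-\int_0^tW(\omega)}$ and $e^{-h\sum_{i=0}^{2n-1}W(\omega(ih))}$ over closed loops of duration $t$. The integral of $W$ along a loop is the average of its Riemann sums over all shifts of the grid, and the loop measure is shift invariant. Jensen's inequality thus gives $\norm{T_0}^2\ge Z$.

The operator $-\frac12\Delta+W((1-\theta)\,\cdot)$ is unitarily equivalent to $-\frac12(1-\theta)^2\Delta+W\ge(1-2\theta)\cH$. Since $\log Z(\cdot)$ is convex,
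\[
\norm{g'}^2\le e^{\theta t}Z\big((1-2\theta)t\big)\le e^{\theta t}\Big(\frac{Z(t/2)}{Z(t)}\Big)^{4\theta}Z.
\]
By Lemma~\ref{lem:apriori}(ii) and \eqref{eq:FK},
\[
Z(t)\ge e^{-6d^2t}\qquad\text{and}\qquad Z(t/2)\le(\pi t)^{-d/2}e^{t/2}\big(4R\sqrt d/t\big)^d.
\]
Hence we can choose $\theta$, with $1/\theta$ polynomial in $d$, $R$, $t$, $1/t$, and $1/\xi$, such that $\norm{g'}^2\le(1+\beta)Z$ and $Rs\theta\le\beta$. By \eqref{eq:bridge}, $1-q\le\beta$ once $n$ exceeds a polynomial in the same quantities.

Functions with $0\le f_1\le f_2$ satisfy $\norm{f_2-f_1}^2\le\norm{f_2}^2-\norm{f_1}^2$. Thus \eqref{eq:domination} implies
\begin{equation}\label{eq:three}
\norm{g'-g_s}^2\le\beta Z,\qquad \norm{g'-qT_0}^2\le3\beta Z,\qquad \norm{T_0}\le2Z^{1/2}.
\end{equation}

\emph{Step 3: conclusion.} By Step 1,
\[
|F_n-F|\le(F'-F_n1_{\mathcal G})+(F'-F)+F_n1_{\mathcal G^c}.
\]
Moreover, $e^{-\int U(\bar z)}$ and $e^{-\int U(\omega)}$ lie in $[0,1]$ and differ by at most $Rs\theta\le\beta$ on $\mathcal G$. Integrating over paths, we see that the kernel of $T-e^{-s\cH_U}$ is bounded in absolute value by
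\[
(g'-qT_0)+(g'-g_s)+3\beta T_0.
\]
By \eqref{eq:three}, its norm is at most $(\sqrt{3\beta}+\sqrt\beta+6\beta)Z^{1/2}\le6\sqrt\beta\,Z^{1/2}=\xi Z^{1/2}$.
\end{proof}

\end{document}
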